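# Euclidean Convex Clustering with Uniform Weights: High Accuracy in Subquadratic Time in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex clustering of $n$ points penalizes all pairwise distances between their centroids, so one iteration of a dual gradient method costs order $n^2$ operations. The global error bound proposed to limit the number of such iterations fails for the Euclidean norm. We show that, for uniform weights and any fixed dimension $d$, the problem can nevertheless be solved to accuracy $\varepsilon$ in $O(n^{3/2}\log^{C_d}(n/\varepsilon))$ real arithmetic operations. The algorithm is deterministic, and the bound holds for every data set in the unit ball and every regularization parameter. The best previous high-accuracy bound known to us is cubic in $n$.

The proof has two main parts. An adaptive smoothing of the penalty gives a preconditioned gradient method that needs $\widetilde O(\sqrt n)$ iterations in every dimension. In fixed dimension, a geometric rigidity argument lets each iteration run in nearly linear time.

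## 1 Introduction

Convex clustering [1, 2, 3] assigns a centroid $\beta_i$ to each observation $y_i\in\mathbb R^d$ by solving

$$\min_{\beta_1,\dots,\beta_n\in\mathbb R^d}\ \frac12\sum_{i=1}^n|\beta_i-y_i|^2+\lambda\sum_{i<j}|\beta_i-\beta_j|, \tag{1}$$

where $|\cdot|$ is the Euclidean norm. Observations with the same centroid form a cluster. With the uniform weights in (1), the clusters form a hierarchy as $\lambda$ grows [4], and much of the statistical theory concerns this model [5, 6].

For $d=1$, problem (1) can be solved in $O(n\log n)$ time [3]. For $d\ge2$, the usual solvers are ADMM, dual projected gradient [7] and semismooth Newton methods [8]. They keep one dual vector per pair, so each iteration costs $\Omega(n^2)$. Stochastic incremental methods [9] have cheaper steps, but their guarantees are polynomial in $1/\varepsilon$.

Ho, Lin and Jordan [10] sought a complexity theory for this problem as part of their filtering-clustering framework. They state a global error bound for the dual, with an unspecified constant, and deduce linear convergence of dual gradient ascent. This statement is still cited for Euclidean convex clustering [11], but it fails on three points (Section 2.2). The failure is of a familiar kind, since non-polyhedral error bounds generally need strict complementarity [12, 13].

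Worst-case guarantees at high accuracy have therefore come from general methods. Interior-point methods for sums of norms [14] take $\widetilde O(n)$ iterations on (1), each with a dense linear system. Cutting-plane methods [15] take $\widetilde O((nd)^3)$ operations. Lee and Sidford [16] reduce the iteration count of linear programming by reweighting the barrier, but maintain a weight for every constraint. The Newton systems are a further obstacle. They are related to truss and total variation matrices, which in general are as hard to solve as arbitrary linear systems [17]. Nearly linear algorithms are known for the geometric median [18], which has a single centroid, and for scalar Laplacians of low-dimensional geometric graphs [19].

**Our contributions.** All results concern the Euclidean penalty with uniform weights, and count real arithmetic operations.

1. For fixed $d$, we solve (1) in $\widetilde O(n^{3/2})$ operations (Theorem 5.4). No separation, genericity or complementarity is assumed. For $\varepsilon=n^{-O(1)}$, the entire computation is asymptotically cheaper than one dual gradient iteration.

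2. In every dimension, we construct a self-concordant smoothing of the penalty whose parameter is $\widetilde O(n)$, although the penalty has order $n^2$ terms (Theorem 3.3). It gives $\widetilde O(\sqrt n)$ iterations, independently of $d$ (Theorem 4.1).

3. For fixed $d$, we approximate the dense Hessian of this smoothing, at every configuration in a polynomially bounded region, by a matrix that can be factored in $\widetilde O(n)$ operations (Lemma 5.3). The reason is geometric. Groups of centroids far from any line are rigid, so weaker interactions inside them can be discarded. The remaining interactions are essentially one-dimensional and have small separators.

Several ingredients come from elsewhere. Adaptive barrier weights are in the spirit of [16], and the variational formula for the norm is standard [20]. Our rigidity inequality is a quantitative form of parallel rigidity; see [21] for related inequalities. The packing argument is inspired by Jones's traveling salesman theorem [22]. We also use multipole summation [23] and hierarchical low-rank inversion [24].

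**Paper Organization.** Section 2 normalizes the problem and examines the error bound. Section 3 constructs the smoothing, and Section 4 analyzes the algorithm. Section 5 derives running times, including those for general losses. Section 6 contains the deferred proofs, and Section 7 discusses limitations.

**Notation.** For $u=(u_1,\dots,u_n)\in(\mathbb R^d)^n$, write $u_{ij}=u_i-u_j$ and $\|u\|^2=\sum_i|u_i|^2$. Sums over $i,j$ run over ordered pairs and include $i=j$. The exterior product satisfies $|a\wedge b|^2=|a|^2|b|^2-\langle a,b\rangle^2$. We identify quadratic forms with their matrices.

We write $a\lesssim b$, or $a=\widetilde O(b)$, if $a\le Cb\log^C(n/\varepsilon)$. We write $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. Constants are absolute, except where $d$ is declared fixed, in which case they may depend on $d$. Arithmetic, comparisons, square roots, exponentials and logarithms have unit cost.

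## 2 Background

### 2.1 The convex clustering problem

We use the accuracy criterion of [10]. Let $\beta^*$ be the unique minimizer.

**Definition 1.** A point $\beta$ is *$\varepsilon$-optimal* if $\|\beta-\beta^*\|^2\le\varepsilon$.

Assume $n,d\ge2$, $\varepsilon\in(0,1/2)$ and $|y_i|\le1$. Larger data can be rescaled, which affects only logarithms.

If $\lambda\ge2$, all centroids equal the mean, as certified by the subgradients $(y_i-y_j)/(n\lambda)$. If $\lambda\le\varepsilon/n^2$, then $y$ is $\varepsilon$-optimal, because $|\beta_i^*-y_i|\le n\lambda$. Otherwise, multiply $\beta$ and $y$ by $2/\lambda$. The objective becomes a multiple of

$$F(\beta)=\tfrac12\|\beta-y\|^2+\sum_{i,j}|\beta_{ij}|. \tag{2}$$

Let $N$ be the least power of two above $\max\{2n^2/\varepsilon,N_0\}$, where $N_0$ is a sufficiently large constant, and put $L=\log N$. Then $n^2\le N$ and $\|y\|\le N^{3/2}$. It suffices to find a point within distance $1/N$ of the minimizer of $F$.

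### 2.2 The dual form and its error bound

The dual of (1) minimizes $\bar f(\alpha)=\frac12\|y-\lambda D^\top\alpha\|^2$ over a product of unit balls, where $D$ takes pairwise differences. The global error bound of [10] asserts that the distance from a feasible $\alpha$ to the optimal set is at most a constant times $\|\alpha-\operatorname{proj}(\alpha-\nabla\bar f(\alpha))\|$.

**Proposition 2.1.** *For $n=3$, $\lambda=1$ and $y=(e_1,-2e_1,e_1)$, no such constant exists.*

*Proof.* Orient the pairs cyclically, so that

$$D^\top\alpha=(\alpha_{12}-\alpha_{31},\ \alpha_{23}-\alpha_{12},\ \alpha_{31}-\alpha_{23}).$$

The only feasible solution of $D^\top\alpha=y$ is $\alpha^*=(e_1,-e_1,0)$, so this is the unique dual optimum. Consider the feasible point

$$\alpha=\cos t\,(e_1,-e_1,0)+\sin t\,(e_2,e_2,e_2).$$

It satisfies $D^\top\alpha=(\cos t)y$. Its gradient, and hence its residual, is $O(t^2)$, while $\|\alpha-\alpha^*\|\ge|\sin t|$. □

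This contradicts Theorem 3.11 in the August 2019 version of [10]. The gap is in Proposition 3.10 there, which drops the ball constraints on blocks with zero optimal gradient. We use no error bound below.

## 3 Self-Concordant Smoothing

The usual barrier gives every pair weight one, for a total of order $n^2$. We aim instead for weight about $1/k$ between a centroid and its $k$-th nearest neighbor. The construction below produces such weights from a convex function.

### 3.1 Problem structure

Let $\mathcal S$ be the set of powers of two in $[N^{-1},N^{10}]$, and let $\mathcal U=\{u:\|u\|<N^8\}$. For a positive array $\rho=(\rho_{ij})$, not necessarily symmetric, define

$$\mathcal L(u,\rho)=\frac12\sum_{i,j}\Big(\rho_{ij}+\frac{|u_{ij}|^2}{\rho_{ij}}\Big)+\sum_i\sum_{\ell\in\mathcal S}\log Z_{i\ell},\qquad Z_{i\ell}=1+\sum_je^{-\sqrt{\rho_{ij}/\ell}}.$$

The smoothed penalty is $\Psi(u)=\min_\rho\mathcal L(u,\rho)$.

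The function $\mathcal L$ is jointly convex. In $\rho$, it is coercive, has positive definite Hessian, and its partial derivative tends to $-\infty$ as $\rho_{ij}\downarrow0$. The minimizer is therefore unique, positive and smooth in $u$. From now on $\rho$ denotes this minimizer.

It follows that $\Psi$ is smooth, convex and even, with

$$\nabla_i\Psi(u)=\sum_j(\rho_{ij}^{-1}+\rho_{ji}^{-1})\,u_{ij}. \tag{3}$$

Since $|a|=\inf_{r>0}\frac12(r+|a|^2/r)$ and $1\le Z_{i\ell}\le n+1$,

$$0\le\Psi(u)-\sum_{i,j}|u_{ij}|\le n|\mathcal S|\log(n+1). \tag{4}$$

Put

$$x_{ij\ell}=\sqrt{\rho_{ij}/\ell},\qquad p_{ij\ell}=e^{-x_{ij\ell}}/Z_{i\ell},\qquad w_{ij}=\sum_\ell p_{ij\ell}\,x_{ij\ell}.$$

The optimality condition for $\rho$ reads

$$\rho_{ij}-|u_{ij}|^2/\rho_{ij}=w_{ij}. \tag{5}$$

Write $\mathbb E_{i\ell}$ for expectation over $j$ with probabilities $p_{ij\ell}$. The remaining mass $1/Z_{i\ell}$ is placed on an outcome with $x=0$.

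Let $X=4L$. For $x>X$ we have $(1+x+x^3)e^{-x}\le N^{-2}$. Splitting at $x=X$ gives, for every array $\tau$,

$$\mathbb E_{i\ell}\,x\lesssim1,\qquad\sum_jw_{ij}\lesssim1,\qquad\sum_{i,\ell}\mathbb E_{i\ell}[(x+x^3)\tau^2]\lesssim\sum_{i,j}w_{ij}\tau_{ij}^2+\|\tau\|_\infty^2. \tag{6}$$

### 3.2 Local scales

Let $k_i(r)=\#\{j:|u_{ij}|\le r\}$, and define

$$r_i=\min\{r:\ r\,k_i(r)\ge1\}\in[1/n,1].$$

The triangle inequality gives $r_j\le r_i+|u_{ij}|$. The first lemma identifies $r_i$ as the radius at which the norm is smoothed near $u_i$.

**Lemma 3.1.** *Let $\delta_i=\rho_{ii}$. Then $\delta_i>1/N$, $\delta_i\asymp r_i$, and*

$$\max\{|u_{ij}|,\delta_i\}\le\rho_{ij}\le\big(\sqrt{|u_{ij}|}+\sqrt{\delta_i}\big)^2. \tag{7}$$

*Proof.* With $v=\sqrt{\rho_{ij}}$, equation (5) becomes

$$v-|u_{ij}|^2/v^3=\Omega_i(v),\qquad\Omega_i(v)=\sum_\ell Z_{i\ell}^{-1}\ell^{-1/2}e^{-v/\sqrt\ell}. \tag{8}$$

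The function $\Omega_i$ is positive and decreasing, and $\Omega_i(\sqrt{\delta_i})=\sqrt{\delta_i}$. This gives the lower bound in (7). The upper bound follows from $v=|u_{ij}|^2/v^3+\Omega_i(v)$.

If $\delta_i\le1/N$, the term $\ell=1/N$ gives $N^{-1/2}\ge\sqrt N/(e(n+1))$, which is false. Also $\delta_i=w_{ii}\le|\mathcal S|$. We may therefore choose $\ell\in\mathcal S\cap[\delta_i,2\delta_i)$. Then

$$\delta_i=w_{ii}\ge\frac1{3Z_{i\ell}},\qquad Z_{i\ell}\le2+k_i(X^2\ell)\le3k_i(2X^2\delta_i).$$

Hence $r_i\le2X^2\delta_i$.

Conversely, $|u_{ij}|\le\delta_i/2$ implies $w_{ij}\ge3\delta_i/4$ by (5). Thus $\delta_ik_i(\delta_i/2)\lesssim1$ by (6). Either $r_i>\delta_i/2$, or $1\le r_ik_i(\delta_i/2)\lesssim r_i/\delta_i$. In both cases $\delta_i\lesssim r_i$. □

Define the quadratic form $P=\sum_iP_i$ by

$$P_i(h)=\sum_j\Big(\frac{|u_{ij}\wedge h_{ij}|^2}{\rho_{ij}^3}+\frac{w_{ij}|h_{ij}|^2}{\rho_{ij}^2}\Big)=\sum_j\Big(\frac{|h_{ij}|^2}{\rho_{ij}}-\frac{\langle u_{ij},h_{ij}\rangle^2}{\rho_{ij}^3}\Big). \tag{9}$$

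The two expressions agree by (5). Although most weights are small, $P$ controls every individual pair, because nearby centroids have comparable distributions $p_{i\cdot\ell}$.

**Lemma 3.2.** *Let $u\in\mathcal U$. For a nonempty index set $S$, put $\rho_S=\max_{i,j\in S}\rho_{ij}$. Then*

$$\rho_S^{-2}\min_{a\in\mathbb R^d}\sum_{i\in S}|h_i-a|^2\lesssim\sum_{i\in S}P_i(h). \tag{10}$$

*In particular, $|h_{ij}|^2/\rho_{ij}^2\lesssim P(h)$ for all $i,j$.*

*Proof.* Choose $\ell\in\mathcal S\cap[\rho_S,2\rho_S)$ and fix $o\in S$. By (7), $|x_{ij\ell}-x_{oj\ell}|\le2$ for every $i\in S$ and every $j$. Hence $p_{oj\ell}\le e^4p_{ij\ell}$.

Let $J=\{j:x_{oj\ell}\le X\}$. The terms of $Z_{o\ell}$ indexed by $J$ sum to at least $1/e$, because $x_{oo\ell}\le1$. The rest of $Z_{o\ell}$ is at most $2$. So $J$ has probability at least $1/7$.

Let $a$ be the conditional mean of $h_j$ on $J$ under $p_{o\cdot\ell}$. For $i\in S$, Jensen's inequality gives

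$$\frac{|h_i-a|^2}{\ell^2}\le7e^4\sum_{j\in J}p_{ij\ell}\,x_{ij\ell}^4\frac{|h_{ij}|^2}{\rho_{ij}^2}\le7e^4(X+2)^3P_i(h).$$

This proves (10). For $S=\{i,j\}$, Lemma 3.1 and $r_j\le r_i+|u_{ij}|$ give $\rho_S\lesssim\rho_{ij}$, which proves the last claim. □

### 3.3 Self-concordance

Write $H_u(h)=D^2\Psi(u)[h,h]$.

**Theorem 3.3.** *In every dimension, for all $u\in\mathcal U$ and all $h$,*

$$H_u(u)\lesssim n,\qquad H_u(h)\asymp P(h),\qquad|D^3\Psi(u)[h,h,h]|\lesssim H_u(h)^{3/2}.$$

*Proof.* Fix an array $\tau$ and restrict $\mathcal L$ to the line $t\mapsto(u+th,(\rho_{ij}(1+t\tau_{ij})))$. Up to an affine function of $t$, the $(i,j)$ term of the first sum in $\mathcal L$ is

$$\frac{t^2|h_{ij}-\tau_{ij}u_{ij}|^2}{2\rho_{ij}(1+t\tau_{ij})}.$$

At $t=0$, the exponent $a=-x\sqrt{1+t\tau}$ has derivatives $a'=-x\tau/2$, $a''=x\tau^2/4$ and $a'''=-3x\tau^3/8$. The second and third derivatives of $\log Z_{i\ell}$ are

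$$\mathbb Ea''+\operatorname{Var}a'\qquad\text{and}\qquad\mathbb Ea'''+3\operatorname{Cov}(a',a'')+\mathbb E(a'-\mathbb Ea')^3.$$

The second derivative of $\mathcal L$ along the line is therefore

$$\mathcal E(h,\tau)=\sum_{i,j}\Big(\frac{|h_{ij}-\tau_{ij}u_{ij}|^2}{\rho_{ij}}+\frac{w_{ij}\tau_{ij}^2}4\Big)+\frac14\sum_{i,\ell}\operatorname{Var}_{i\ell}(x\tau).$$

By (6), its third derivative has absolute value

$$\lesssim\|\tau\|_\infty\big(\mathcal E(h,\tau)+\|\tau\|_\infty^2\big). \tag{11}$$

Define $\tau^*$ by $\frac d{dt}\rho_{ij}(u+th)|_{t=0}=\rho_{ij}\tau^*_{ij}$. Differentiating the optimality condition shows that $\tau^*$ minimizes $\mathcal E(h,\cdot)$. The line with $\tau=\tau^*$ is within $O(t^2)$ of the exact minimizer, so $\mathcal L$ along it equals $\Psi(u+th)+O(t^4)$. Consequently $H_u(h)=\min_\tau\mathcal E(h,\tau)$, and (11) at $\tau^*$ bounds the third derivative of $\Psi$.

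*First claim.* Take $h=u$ and $\tau\equiv1$, and use (6).

*Second claim.* By (5), the minimum over $\tau_{ij}$ of $|h_{ij}-\tau_{ij}u_{ij}|^2/\rho_{ij}+w_{ij}\tau_{ij}^2$ is the $(i,j)$ term of (9). It is attained at $\tau^0_{ij}=\langle u_{ij},h_{ij}\rangle/\rho_{ij}^2$. Thus $H_u\ge P/4$. In the other direction, (6) and Lemma 3.2 give

$$H_u(h)\le\mathcal E(h,\tau^0)\lesssim P(h)+\|\tau^0\|_\infty^2\lesssim P(h).$$

*Third claim.* Put $b_{i\ell}=\mathbb E_{i\ell}[x\tau^*]$. Stationarity of $\mathcal E$ reads

$$\Big(\frac{|u_{ij}|^2}{\rho_{ij}}+\frac{w_{ij}}4+\frac14\sum_\ell p_{ij\ell}x_{ij\ell}^2\Big)\tau^*_{ij}=\frac{\langle u_{ij},h_{ij}\rangle}{\rho_{ij}}+\frac14\sum_\ell p_{ij\ell}x_{ij\ell}b_{i\ell}.$$

The coefficient on the left is at least $\rho_{ij}/4\ge w_{ij}/4$. Hence

$$|\tau^*_{ij}|\le4|h_{ij}|/\rho_{ij}+\max_\ell|b_{i\ell}|.$$

Cauchy–Schwarz gives $b_{i\ell}^2\le\mathbb E_{i\ell}[x]\,\mathbb E_{i\ell}[x(\tau^*)^2]\lesssim H_u(h)$. With Lemma 3.2, this yields $\|\tau^*\|_\infty^2\lesssim H_u(h)$. Now apply (11). □

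## 4 Algorithmic Framework

### 4.1 Preconditioned gradient continuation

For $\mu\in[N^{-5},N^4]$, let

$$G_\mu(\beta)=\tfrac12\|\beta-y\|^2+\mu\Psi(\beta/\mu),\qquad\nabla^2G_\mu(\beta)=I+\mu^{-1}H_{\beta/\mu}.$$

By Theorem 3.3, we can fix $K$ with $1\le K\lesssim1$ such that, on $\mathcal U$,

$$H_u(u)\le K^2n,\qquad|D^3\Psi(u)[h,h,h]|\le2KH_u(h)^{3/2}.$$

A *preconditioner* at $(\beta,\mu)$ is a symmetric matrix $\mathbf A$ with

$$K^{-1}\mathbf A\preceq\nabla^2G_\mu(\beta)\preceq K\mathbf A.$$

We take $K$ large enough to cover the preconditioners constructed in Section 5.

> **Algorithm 1: Preconditioned gradient continuation**
>
> **Initialize:** $\beta=0$, $\mu=N^4$, $\eta=1/(4000K^3\sqrt n)$.
>
> **while** $\mu>2N^{-5}$ **do**
>
> 1. Set $\mu\leftarrow\mu/(1+\eta)$.
> 2. Construct a preconditioner $\mathbf A$ at $(\beta,\mu)$.
> 3. Repeat $\lceil16K^2L\rceil$ times: compute $g$ with $\|g-\nabla G_\mu(\beta)\|\le N^{-10}$, and set $\beta\leftarrow\beta-(4K)^{-1}\mathbf A^{-1}g$.
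>
> **Return:** $\beta$.

### 4.2 Complexity of the framework

**Theorem 4.1.** *In every dimension, Algorithm 1 takes $\widetilde O(\sqrt n)$ gradient steps and returns a point within $1/N$ of the minimizer of (2). Throughout, $\beta/\mu\in\mathcal U$.*

We use the following standard fact [25, Theorem 2.1.1]. Suppose a smooth convex function $\phi$ satisfies $|D^3\phi[h,h,h]|\le2K(D^2\phi[h,h])^{3/2}$ on an open convex set. If $z$ and $z+h$ lie in this set and $D^2\phi(z)[h,h]\le(2K)^{-2}$, then the Hessians at these two points are within a factor $4$ of each other. This applies to $\Psi$ and to $G_\mu/\mu$.

*Proof.* The step count is immediate. Define

$$\|h\|_{\beta,\mu}^2=\frac{h^\top\nabla^2G_\mu(\beta)h}{\mu},\qquad\nu(\beta,\mu)=\sup_{h\ne0}\frac{\langle\nabla G_\mu(\beta),h\rangle}{\mu\|h\|_{\beta,\mu}}.$$

Note that $\|h\|\le\sqrt\mu\,\|h\|_{\beta,\mu}$. Since $\Psi$ is minimized at zero, the minimizer $\beta_\mu$ of $G_\mu$ satisfies $\|\beta_\mu\|\le2\|y\|$.

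We show that each pass through the loop preserves

$$\nu(\beta,\mu)\le N^{-1/2},\qquad\|\beta\|\le2N^2.$$

Both hold initially, because $\nabla G_\mu(0)=-y$. All points considered below have norm at most $3N^2$, so the arguments of $\Psi$ stay in $\mathcal U$.

*Decreasing $\mu$.* Let $\mu'=\mu/(1+\eta)$ and $u=\beta/\mu$. Then $\beta/\mu'=u+\eta u$, and $H_u(\eta u)^{1/2}\le\eta K\sqrt n\le1/(2K)$. Hessian stability along this segment gives $\|h\|_{\beta,\mu}\le2\|h\|_{\beta,\mu'}$ and

$$|\langle\nabla G_{\mu'}(\beta)-\nabla G_\mu(\beta),h\rangle|\le4\eta K\sqrt n\,\mu\|h\|_{\beta,\mu}.$$

Therefore

$$\nu':=\nu(\beta,\mu')\le4N^{-1/2}+16\eta K\sqrt n\le\frac1{100K^2}.$$

*Recentering.* Measure distances in $\|\cdot\|_{\beta,\mu'}$, and let $\mathcal B$ be the ball of radius $1/(2K)$ about $\beta$. At a point of $\mathcal B$ at distance $r$ from $\beta$, the function $G_{\mu'}$ exceeds $G_{\mu'}(\beta)$ by at least $\mu'(r^2/8-\nu'r)$. Hence $\beta_{\mu'}$ lies within $8\nu'$ of $\beta$.

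On $\mathcal B$, the Hessian lies between $\mathbf A/(4K)$ and $4K\mathbf A$. An exact step from a point of $\mathcal B$ therefore multiplies its $\mathbf A$-distance to $\beta_{\mu'}$ by at most $1-1/(16K^2)$. The gradient error adds at most $N^{-10}$. Converting between the two norms, the distance to $\beta_{\mu'}$ after $t$ steps is at most

$$8K\nu'\big(1-1/(16K^2)\big)^t+N^{-7}.$$

By induction, the iterates stay in $\mathcal B$. The last one is within $1/N$ of $\beta_{\mu'}$, so its decrement $\nu$ is at most $8/N$. Both invariants are restored.

*Termination.* The output is within Euclidean distance $\sqrt\mu$ of $\beta_\mu$, where $\mu\le2N^{-5}$. By (4) and strong convexity,

$$\tfrac12\|\beta_\mu-\beta^*\|^2\le F(\beta_\mu)-F(\beta^*)\le\mu n|\mathcal S|\log(n+1)\le N^{-4}.$$

The total error is at most $1/N$. □

## 5 Variants of the Algorithm

The cost of a gradient step depends on the following lemma, proved in Section 6.1.

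**Lemma 5.1.** *Let $u\in\mathcal U$, and let $C$ be any constant.*

*(a) All the numbers $\rho_{ij}^{-1}$ can be computed to error $N^{-C}$ in $\widetilde O(n^2d)$ operations.*

*(b) For fixed $d$, $\nabla\Psi(u)$ can be computed to error $N^{-C}$ in $\widetilde O(n)$ operations.*

### 5.1 Arbitrary dimension

Let $\omega\ge2$ be such that $k\times k$ matrices can be inverted in $O(k^\omega)$ operations.

**Theorem 5.2.** *For every $d$, every $\lambda>0$ and all data with $|y_i|\le1$, an $\varepsilon$-optimal solution of (1) can be computed in $\widetilde O(\sqrt n\,(nd)^\omega)$ operations.*

*Proof.* Use Lemma 5.1(a) and (3) for the gradient. Take $\mathbf A=I+\mu^{-1}P$, assembled from the second expression in (9), and invert it. This is a preconditioner by Theorem 3.3. For large $C$, the assembly error has operator norm below $1/2$ and is absorbed by the identity. Apply Theorem 4.1. □

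### 5.2 Fixed dimension

The next lemma is proved in Section 6.2.

**Lemma 5.3.** *Fix $d$. Given $u\in\mathcal U$ and $\mu>0$, one can construct in $\widetilde O(n)$ operations a representation of a matrix $\mathbf A\asymp I+\mu^{-1}H_u$. Each linear system in $\mathbf A$ can then be solved in $\widetilde O(n)$ operations.*

**Theorem 5.4 (Main theorem).** *For every $d$ there is a constant $C_d$ with the following property. Given any $y_1,\dots,y_n\in\mathbb R^d$ with $|y_i|\le1$, any $\lambda>0$ and any $\varepsilon\in(0,1/2)$, a deterministic algorithm computes an $\varepsilon$-optimal solution of (1) in at most*

$$C_d\,n^{3/2}\log^{C_d}(n/\varepsilon)$$

*operations.*

*Proof.* Normalize as in Section 2.1 and run Algorithm 1. It takes $\widetilde O(\sqrt n)$ steps by Theorem 4.1. Each costs $\widetilde O(n)$ by Lemmas 5.1(b) and 5.3. □

### 5.3 General and stochastic losses

As in [10], replace the squared loss in (1) by a $\mu_f$-strongly convex function $f$ with $\ell_f$-Lipschitz gradient, and put $\kappa=\ell_f/\mu_f$. Theorem 5.4 evaluates the proximal map of the penalty, so standard proximal methods apply.

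**Corollary 5.5.** *Fix $d$, and suppose that $n$, $1/\varepsilon$, $\kappa$, $\lambda/\ell_f$ and $\|\beta^*\|$ are at most a known number $R$.*

*(a) An $\varepsilon$-optimal solution can be found with $O(\sqrt\kappa\log R)$ gradients of $f$ and $\sqrt\kappa\,n^{3/2}\log^{O(1)}R$ further operations.*

*(b) Suppose independent unbiased stochastic gradients have variance at most $\varsigma^2$, where $\varsigma/\ell_f\le R$. Then $\mathbb E\|\beta-\beta^*\|^2\le\varepsilon$ can be achieved with $O(\varsigma^2/(\mu_f^2\varepsilon)+\kappa\log R)$ samples. Apart from drawing and averaging them, the expected cost is $\kappa n^{3/2}\log^{O(1)}R$.*

*Proof.* Divide the objective by $\ell_f$ and start at zero.

(a) Suppose each proximal subproblem is solved to objective error $\zeta$. By [26, Proposition 4], $t$ accelerated proximal gradient steps reduce an initial gap $\Delta_0$ to $O((1-\kappa^{-1/2})^t\Delta_0+\kappa^2\zeta)$. Here $\Delta_0$, the iterates and the subproblem data are bounded by $R^{O(1)}$. Accuracy $R^{-O(1)}$ in Theorem 5.4 therefore suffices.

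(b) Take proximal gradient steps with batch size $B$ and proximal error at most $\zeta$ in norm. The proximal map is nonexpansive, so the mean squared error $E_t$ satisfies

$$E_{t+1}\le(1-1/\kappa)E_t+\frac{2\varsigma^2}{B\ell_f^2}+2\kappa\zeta^2.$$

A bound $E\ge\varepsilon$ is halved in $\lceil2\kappa\rceil$ steps if $B=1+\lfloor16\kappa\varsigma^2/(\ell_f^2E)\rfloor$ and $\zeta^2\le\varepsilon/(16\kappa^2)$. Summing over the halvings gives the sample count. The subproblem data have second moment $R^{O(1)}$, which gives the expected cost. □

For this penalty, part (b) avoids the logarithmic factor that multiplies $1/\varepsilon$ in the online bound of [10].

## 6 Proofs

### 6.1 Proof of Lemma 5.1

**Reduction to small convex problems.** Minimization over $\rho$ separates by rows. For $\vartheta\in[0,\log(n+1)]^{\mathcal S}$ and $s\ge0$, let

$$\varphi_\vartheta(s)=\min_{r>0}\Big\{\tfrac12(r+s/r)+\sum_\ell e^{-\vartheta_\ell-\sqrt{r/\ell}}\Big\}.$$

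Since $\log Z=\min_t(t-1+e^{-t}Z)$, the vector $(\log Z_{i\ell})_\ell$ minimizes

$$\mathcal R_i(\vartheta)=\sum_\ell(\vartheta_\ell-1+e^{-\vartheta_\ell})+\sum_j\varphi_\vartheta(|u_{ij}|^2).$$

Each $\varphi_\vartheta(s)$ is convex in $\vartheta$, being a partial minimum of a jointly convex function. Thus $\mathcal R_i$ is $1/(n+1)$-strongly convex on the box.

As in (8), the minimizing $r$ equals $v^2$, where $v=v_\vartheta(s)$ solves

$$s=\psi(v):=v^3(v-\Omega(v)),\qquad\Omega(v)=\sum_\ell e^{-\vartheta_\ell}\ell^{-1/2}e^{-v/\sqrt\ell}.$$

The argument of Lemma 3.1 gives, at this root,

$$v^4\ge\max\{s,N^{-2}\},\qquad\Omega(v)\le v,\qquad\psi'(v)\ge v^3. \tag{12}$$

For $s\le4N^{16}$, the root is at most $N^{O(1)}$ and can be approximated by bisection. Implicit differentiation and (12) show that $\log v$ is 1-Lipschitz in $\vartheta$ for the maximum norm.

The value and gradient of $\mathcal R_i$ require sums over $j$ of $\varphi_\vartheta(s)$ and $e^{-v_\vartheta(s)/\sqrt\ell}$ at $s=|u_{ij}|^2$. The box has dimension $O(L)$, and $\mathcal R_i$ varies by at most $N^{O(1)}$ on it. The ellipsoid method [27, Chapter 3] therefore minimizes $\mathcal R_i$ to any fixed inverse-polynomial error using $O(L^3)$ evaluations.

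Approximate evaluations suffice. If a gradient has error $\zeta$, every point of the box removed by the resulting cut has value at least the current value minus $\zeta$ times the diameter. Strong convexity then gives the minimizer, and hence each $\rho_{ij}^{-1}=v^{-2}$, to error $N^{-C}$. Direct summation proves (a).

**Polynomial approximation.** Fix $\vartheta$ and $s_0\in[0,4N^{16}]$, and let $v_0=v_\vartheta(s_0)$. On the complex disc $|v-v_0|\le v_0/L$, log-convexity of $\Omega$ gives

$$|\Omega(v)|\le\Omega((1-1/L)v_0)\le\Omega(v_0)^{1-1/L}\,\Omega(0)^{1/L}=O(v_0).$$

So $|\psi|=O(v_0^4)$ there, and Cauchy's estimate gives $|\psi''|=O(L^2v_0^2)$ on the disc of half the radius. By (12),

$$|\psi'(v)/\psi'(v_0)-1|\le1/2\qquad\text{for }|v-v_0|\le cv_0/L^2.$$

Hence $\psi$ is injective on this smaller disc. By Rouché's theorem, its inverse $v_\vartheta$ is analytic on

$$|s-s_0|<c'\max\{s_0,N^{-2}\}/L^2. \tag{13}$$

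The functions $v^{-2}$, $e^{-v/\sqrt\ell}$ and $\varphi_\vartheta$ are analytic there and bounded by $N^{O(1)}$. On an interval of nonnegative $s$ within a quarter of the radius, Chebyshev interpolation of degree $O(L)$ approximates them to any fixed inverse-polynomial error.

**Fast summation.** Fix $d$. We use the multipole partition [23] on dyadic cubes of sides between $N^{-3}$ and $N^9$. Call two cubes of side $\ell$ *far* if their centers differ by more than $\Gamma\ell$ in the maximum norm, where $\Gamma=O(L^2)$ is a sufficiently large integer.

Partition the ordered index pairs into blocks $I\times J$. There is one block for each pair of occupied far cubes whose parents are not far, and one for each pair of occupied finest cubes that are not far. Each index occurs in $O(L\Gamma^d)$ blocks. Within a block, all squared distances lie within a quarter of the radius of one disc (13). For the last kind of block, take $s_0=0$.

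For each block and each $i\in I$, replace the required function of $s$ by its interpolating polynomial $q_i$. Both $q_i(|u_i-z|^2)$ and $q_i(|u_i-z|^2)(u_i-z)$ are polynomials in $z$ with $O(L^d)$ coefficients. Their sums over $z=u_j$, $j\in J$, follow from precomputed moments of $J$ in polylogarithmic time.

Thus each evaluation of $\mathcal R_i$ and its gradient costs $\widetilde O(1)$, as does each sum $\sum_j\rho_{ij}^{-1}u_{ij}$. For the transposed sums in (3), add the polynomials over $i\in I$ and evaluate the result at each $u_j$, $j\in J$. The total cost is $\widetilde O(n)$, proving (b). □

### 6.2 Proof of Lemma 5.3

Fix $d$ and $u\in\mathcal U$. We express $H_u$ as a sum over cubes, discard redundant cubes, and show that the remaining ones admit small separators.

Consider half-open dyadic cubes $Q$ of side $\ell_Q\in\mathcal S$. Let $3Q$ be the concentric cube of triple side, and put $S_Q=\{i:u_i\in3Q\}$ and $m_Q=|S_Q|$. Each index lies in $3^d$ such sets per scale, and $Q\subset Q'$ implies $S_Q\subset S_{Q'}$.

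Call $Q$ *heavy* if $\ell_Qm_Q\ge1$. Define

$$A_Q(h)=\ell_Q^{-3}\sum_{i,j\in S_Q}|u_{ij}\wedge h_{ij}|^2,\qquad V_Q(h)=\ell_Q^{-2}\min_a\sum_{i\in S_Q}|h_i-a|^2.$$

**Lemma 6.1.** *The form $M=\sum_{Q\text{ heavy}}(A_Q+V_Q)$ satisfies $M\asymp H_u$.*

*Proof.* By Theorem 3.3, it suffices to compare $M$ with $P$.

If $Q$ is heavy, then $r_i\le3\sqrt d\,\ell_Q$ for $i\in S_Q$. Lemma 3.1 gives $\rho_{S_Q}\lesssim\ell_Q$. By (9) and (10), $A_Q+V_Q\lesssim\sum_{i\in S_Q}P_i$. Summing over $Q$ gives $M\lesssim P$.

For the converse, we first show that $\sum_iw_{ij}\lesssim1$. Fix $j$ and $\ell$. Terms with $x_{ij\ell}>X$ contribute at most one in total. For the others, $|u_{ij}|\le X^2\ell$. Partition this ball into $O(X^{2d})$ cells of diameter at most $\ell$. If the cell of $u_i$ contains $k$ indices $i'$, then (7) gives $x_{ii'\ell}\le x_{ij\ell}+1$ for each of them. Hence $p_{ij\ell}\le e/k$, and the cell contributes at most $eX$. Sum over cells and scales.

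Now assign $(i,j)$ to the smallest dyadic cube $Q\ni u_i$ of side at least $\max\{|u_{ij}|,r_i\}$. This cube is heavy, $i,j\in S_Q$, and $\ell_Q\asymp\rho_{ij}$. The exterior-product terms of $P$ assigned to $Q$ total $\lesssim A_Q$. The other terms total $\lesssim V_Q$, by $|h_{ij}|^2\le2|h_i-a|^2+2|h_j-a|^2$ and the bounds on the row and column sums of $w$. □

Let $\Sigma_Q=\sum_{i\in S_Q}(u_i-\bar u)(u_i-\bar u)^\top$, where $\bar u$ is the mean over $S_Q$. Define the *density* and *stiffness* of a heavy cube by

$$\theta_Q=\frac{m_Q}{\ell_Q},\qquad\sigma_Q=\frac{(\operatorname{tr}\Sigma_Q)^2-\operatorname{tr}(\Sigma_Q^2)}{\ell_Q^3\operatorname{tr}\Sigma_Q},$$

with $\sigma_Q=0$ if $\Sigma_Q=0$. Diagonalizing $\Sigma_Q$ shows that $\ell_Q^3\sigma_Q$ lies between one and two times

$$\min_{\text{lines }\Lambda}\ \sum_{i\in S_Q}\operatorname{dist}(u_i,\Lambda)^2. \tag{14}$$

The form $A_Q$ vanishes on translations and dilations. The next lemma shows that stiffness controls all other motions.

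**Lemma 6.2 (Rigidity).** *There is $c_d>0$ such that*

$$A_Q(h)\ge c_d\,\sigma_Q\min_{a\in\mathbb R^d,\ t\in\mathbb R}\ \sum_{i\in S_Q}|h_i-a-tu_i|^2.$$

*Proof.* Give $S_Q$ the uniform probability measure, write $\|\cdot\|_2$ for the associated $L^2$ norms, and center $u$ and $h$. Then

$$u_{ij}\wedge h_{ij}=u_i\wedge h_i+u_j\wedge h_j-T(i,j),\qquad T(i,j)=u_i\wedge h_j+u_j\wedge h_i.$$

The function $T$ has mean zero in each variable, so it is orthogonal to the first two terms. With $\gamma=\|T\|_2$, we get $A_Q(h)\ge\ell_Q^{-3}m_Q^2\gamma^2$.

Let $e_1,e_2$ be the two leading principal directions of $u$, with standard deviations $s_1\ge s_2$. We may assume $s_2>0$. Put $f_k=\langle u,e_k\rangle/s_k$ and $g_k=\mathbb E[f_kh]$. Subtracting a multiple of $u$ from $h$ leaves $T$ unchanged, so we may arrange that $g_1\perp e_1$.

Testing $T$ against $f_k$ in one variable, and then in both, gives

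$$\|s_ke_k\wedge h+u\wedge g_k\|_2\le\gamma,\qquad2s_k|e_k\wedge g_k|\le\gamma.$$

For $k=1$, these imply $s_1|g_1|\le\gamma/2$ and $s_1\|e_1\wedge h\|_2=O(\gamma)$. In particular, $s_1|e_1\wedge g_2|=O(\gamma)$.

Every vector satisfies $|z|\le|e_1\wedge z|+|e_2\wedge z|$. The second inequality for $k=2$ therefore gives $s_2|g_2|=O(\gamma)$. It follows that

$$\|u\wedge g_2\|_2\le s_1|e_1\wedge g_2|+\sqrt d\,s_2|g_2|=O(\gamma).$$

The first inequality for $k=2$ now gives $s_2\|e_2\wedge h\|_2=O(\gamma)$. Thus $s_2\|h\|_2=O(\gamma)$. Since $\sigma_Q\le2d\,m_Qs_2^2/\ell_Q^3$, the lemma follows. □

Process the heavy cubes from large to small. *Discard* $Q$ if it has a previously kept ancestor $Q'$ with

$$\theta_Q\le L^3\sigma_{Q'}, \tag{15}$$

and record one such ancestor as $\pi(Q)$. Otherwise *keep* $Q$.

When $\sigma_{Q'}>0$, let $t_{Q'}(h)$ be the least-squares coefficient $t$ in Lemma 6.2. It is a linear functional supported on $S_{Q'}$. Define

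$$M'(h)=\sum_{Q\text{ kept}}\big(A_Q(h)+V_Q(h)\big)+\sum_{Q\text{ discarded}}V_Q(u)\,t_{\pi(Q)}(h)^2.$$

**Lemma 6.3.** *We have $M'\asymp M$.*

*Proof.* Fix a kept cube $Q'$ in the range of $\pi$. On $S_{Q'}$, write the least-squares decomposition $h_i=a+tu_i+\xi_i$. If $\pi(Q)=Q'$, then

$$A_Q(h)=A_Q(\xi),\qquad\Big|\sqrt{V_Q(h)}-|t|\sqrt{V_Q(u)}\Big|\le\sqrt{V_Q(\xi)}.$$

Since $Q$ is heavy, $\ell_Q^{-2}\le\theta_Q$. Hence

$$A_Q(\xi)+V_Q(\xi)\le C\theta_Q\sum_{i\in S_Q}|\xi_i|^2.$$

Sum over all $Q$ with $\pi(Q)=Q'$. By (15), bounded overlap and Lemma 6.2, the total is $\lesssim A_{Q'}(h)$. Both $M$ and $M'$ contain the term $A_{Q'}$, so each bounds the other up to a polylogarithmic factor. □

The kept cubes pack like cubes along a curve.

**Lemma 6.4 (Packing).** *If $\ell\le r\le N^9$, every ball of radius $r$ contains the centers of $\widetilde O(r/\ell)$ kept cubes of side $\ell$.*

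*Proof.* At the cost of a factor $O(L)$, restrict to cubes with $m\le m_Q<2m$. Let $\mathcal C$ be their centers. For a ball $B$ of radius $r$, put

$$\Delta(B)=\frac{\ell}{r}\,|\mathcal C\cap B|.$$

Let $r_0=3\sqrt d\,L\ell$. Balls with radius in $[\ell,r_0]$ have $\Delta=O(L^{d-1})$ by counting lattice points. Suppose that some ball has $\Delta(B)>C_1L^{d-1}$, where $C_1$ is a large constant.

Call a ball of radius $r$ *thin* if all but at most a $1/L$ fraction of its points of $\mathcal C$ lie within distance $r/L$ of one line. Those points are covered by two balls of radius $(1/2+1/L)r$. One of the two retains at least a factor $1-3/L$ of $\Delta$.

Make this replacement for as long as the ball is thin and its radius exceeds $r_0$. There are $O(L)$ replacements, so $\Delta$ loses only a constant factor. For large $C_1$, the radius therefore cannot fall to $r_0$. We end with a ball $B$ that is not thin, has radius $r>r_0$, and has $\Delta(B)$ above any prescribed constant.

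Choose a cube $Q$ of the family centered in $B$, and let $Q'$ be its ancestor with side in $[4r,8r)$. This ancestor is heavy, and $S_{Q'}$ contains the index sets of all cubes of the family centered in $B$. Bounded overlap gives

$$\theta_{Q'}\ge c\,\Delta(B)\,m/\ell\ge\theta_Q.$$

For any line, more than a $1/L$ fraction of these centers lie farther than $r/L$ from it. Since $r>r_0$, their points lie at distance at least $r/(2L)$. By (14),

$$\sigma_{Q'}\ge cL^{-3}\Delta(B)\,m/\ell\ge L^{-3}\theta_Q.$$

If $Q'$ was kept, then $Q$ satisfies (15). If $Q'$ was discarded, then $\theta_Q\le\theta_{Q'}\le L^3\sigma_{\pi(Q')}$. Either way $Q$ would have been discarded, a contradiction. □

**Constructing the preconditioner.** Let $\mathbf A=I+\mu^{-1}M'$. Lemmas 6.1 and 6.3 give the required approximation. Since $\sum_Qm_Q=\widetilde O(n)$, the cubes, their moments and the map $\pi$ can be computed in $\widetilde O(n)$ operations.

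Collect the terms $t_Q^2$ with the kept cube $Q$. The contribution of $Q$ is then a block-diagonal matrix plus an explicitly factored matrix of rank $O(1)$, supported on $S_Q$. This is clear for $V_Q$ and $t_Q^2$. For $A_Q$, the off-diagonal block

$$-2\ell_Q^{-3}\big(|u_{ij}|^2I-u_{ij}u_{ij}^\top\big)$$

is a quadratic polynomial in $(u_i,u_j)$, and the diagonal blocks follow from moments.

Partition the indices recursively, starting from the box $[-N^8,N^8]^d$. If the current box has longest side $s>1/N$, cut perpendicular to that side, within its middle third. Consider the kept cubes whose triples meet the box:

- At each scale $\ell\ge s$ there are $O(1)$ of them.
- At each scale $\ell<s$ there are $\widetilde O(s/\ell)$ of them, by Lemma 6.4. A uniformly random cut meets each triple with probability at most $9\ell/s$.

Some cut therefore meets only $\widetilde O(1)$ triples. We find one by sorting the endpoints of the triples that contain a point of the current node. Once $s\le1/N$, only $O(L)$ triples meet the box, and we continue by halving the index set arbitrarily.

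The resulting tree has depth $O(L)$. At each node, the principal submatrix of $\mathbf A$ has the form

$$\operatorname{diag}(\mathbf A_1,\mathbf A_2)+UW^\top.$$

Here $\mathbf A_1,\mathbf A_2$ are the principal submatrices of the children, and $U,W$ are explicit matrices with $\widetilde O(1)$ columns.

**Solving systems.** Following [24], precompute $Y=\operatorname{diag}(\mathbf A_1,\mathbf A_2)^{-1}U$ and $(I+W^\top Y)^{-1}$ at every node, from the leaves upward. These inverses exist because all principal submatrices of $\mathbf A$ are positive definite. By the Woodbury identity, the solution for a right-hand side $b$ is

$$z-Y(I+W^\top Y)^{-1}W^\top z,\qquad z=\operatorname{diag}(\mathbf A_1,\mathbf A_2)^{-1}b.$$

A solve at a node with $k$ indices uses one solve in each child and $\widetilde O(k)$ further operations. Since the depth is $O(L)$, it costs $\widetilde O(k)$ in total. The precomputation uses $\widetilde O(1)$ solves per node, and so costs $\widetilde O(n)$. This proves Lemma 5.3. □

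## 7 Discussion

In fixed dimension, Euclidean convex clustering with uniform weights can be solved to high accuracy in subquadratic time on every input, including inputs where the dual error bound fails. The presence of all pairs makes dual methods expensive, but it also supplies the control of individual distances in Lemma 3.2 and the rigidity in Lemma 6.2.

The result is asymptotic. The powers of the logarithm are large and grow with $d$, and we have not studied bit complexity or run experiments. The algorithm approximates the centroids and does not certify which of them coincide exactly. The proofs use uniform weights and do not cover sparse nearest-neighbor weights.

It remains open whether $\widetilde O(n)$ operations suffice. The only polynomial overhead is the $\sqrt n$ in Theorem 4.1, which allows the motion of the whole continuation path to concentrate on a single centroid.
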